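# Last-Iterate Exponents of the Cimmino Algorithm with Variable Weights for Inverse Strongly-Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2026 A. J. Zaslavski proved that at most $O(\epsilon^{-2})$ exact iterates of the Cimmino algorithm for a consistent family of $l$ inverse strongly-monotone variational inequalities fail to be $\epsilon$-approximate solutions. The weights may vary arbitrarily above a bound $\Delta$, which affects only the constant. We ask how late such a failure can occur. If the mappings are gradients, we prove a polynomial bound for every iterate. Assume in addition that there are no constraints, $l\ge2$, $\Delta<1/l$, and the step size is fixed and does not exceed the constant of inverse strong monotonicity. For iterates that stay within unit distance of a solution and have errors at most $\delta$, the worst residual at step $n$, over all dimensions, is then
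$$(n^{-1}+\delta)^{\beta+o(1)},\qquad \beta=\frac{2\Delta}{1-(l-4)\Delta}.$$
We also find the exponent when the step sizes vary below that constant, provided that the weights are equal or $l=2$. Without the gradient assumption there is no uniform rate.

**Keywords:** Cimmino algorithm; computational error; Hilbert space; last iterate; variational inequality

**MSC:** 47H05; 47H09; 47J25; 90C25

## 1. Introduction

Takahashi and Toyoda [1] studied a projection method for a variational inequality with an inverse strongly-monotone mapping. Zaslavski [2] treated $l$ such inequalities by the Cimmino algorithm [3], with weights that may be changed at every iteration as long as they stay above $\Delta>0$. He showed that only $O(\epsilon^{-2})$ exact iterates are not $\epsilon$-approximate common solutions. He also showed that, under errors of order $\epsilon^2$, one of the first $O(\epsilon^{-2})$ iterates is such a solution.

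These results count the exceptional iterates but do not locate them. How late can the last one be, and how small must the errors be for all late iterates to be approximate solutions?

For inexact iterations of one nonexpansive mapping, bounds for every iterate are given in [4,5]. Rates for cyclic projections onto subspaces are given in [6], and rates for the linear Cimmino method with fixed weights in [7]. In these works the underlying mapping is fixed. The closest result known to us is due to Attia, Schliserman, Sherman and Koren [8]. They bound the last iterate of stochastic gradient descent for smooth convex functions with a common minimizer. Their bound holds in expectation under random sampling, and it does not cover an arbitrary sequence of weights.

In this paper we show that the freedom to change the weights determines the exponent. Theorem 1 gives a polynomial bound for every iterate whenever the mappings are gradients. For unconstrained problems with step sizes not exceeding the constant of inverse strong monotonicity, its exponent is explicit. Theorem 2 shows that this exponent is optimal, for each fixed $l$, if the step size is fixed, if the weights are equal, or if $l=2$.

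For example, take such a fixed step size and require every weight to be at least half of the uniform one. There are $O(l\epsilon^{-2})$ exceptional exact iterates, but in the worst case the last of them has index
$$\epsilon^{-(2+l/2)+o(1)}.$$
Likewise, the error level that makes all late iterates of a bounded run $\epsilon$-approximate solutions is $\epsilon^{2+l/2+o(1)}$. Section 6 shows that the gradient assumption cannot be dropped.

The upper bound uses the moving reference point of Zamani and Glineur [9], as does [8]. Here it is adapted to the weights by means of a suitable norm (Lemma 1). The lower bound starts from affine functions that successively bring in new directions, as in the subgradient examples of [9,10]. Its main step is to reproduce arbitrarily many of them with as few as two convex functions, by switching the weights at increasing frequencies. Separating scales in this way is a classical idea of homogenization [11].

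## 2. Preliminaries

Let $H$ be a real Hilbert space. Fix
$$l\ge2,\qquad 0<a\le b<2\alpha,\qquad 0<\Delta\le 1/l.$$
For $i=1,\dots,l$, let $K_i\subset H$ be nonempty, closed and convex, and let $F_i:H\to H$ be $\alpha$-inverse strongly-monotone:
$$\langle F_i(x)-F_i(z),x-z\rangle\ge\alpha\|F_i(x)-F_i(z)\|^2,\quad x,z\in H.$$
We assume that
$$S=\{u\in\cap_iK_i:\ \langle F_i(u),\xi-u\rangle\ge0\text{ for all }i\text{ and all }\xi\in K_i\}\ne\emptyset.$$
The family is *potential* if $F_i=\nabla f_i$ with $f_i$ convex for all $i$. It is *unconstrained* if $K_i=H$ for all $i$. Set
$$T_{i,\lambda}=P_{K_i}(I-\lambda F_i),\qquad r(x)=a^{-1}\max_i\|x-T_{i,a}(x)\|.$$
The mappings $T_{i,\lambda}$, $\lambda\in[a,b]$, are nonexpansive [1], so $r$ is $(2/a)$-Lipschitz. In the unconstrained case $r(x)=\max_i\|F_i(x)\|$, and $x$ is an $\epsilon$-approximate common solution in the sense of [2] exactly when $r(x)\le\epsilon$.

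We study the following algorithm.

**Initialization.** Take $x_0\in H$.

**Iterative step.** Given $x_k$, take weights $\mu_{k,i}\ge\Delta$ with $\sum_i\mu_{k,i}=1$, step sizes $\lambda_{k,i}\in[a,b]$, and a point $x_{k+1}$ such that
$$\|x_{k+1}-y_k\|\le\delta_k,\qquad y_k=\sum_i\mu_{k,i}T_{i,\lambda_{k,i}}(x_k).\tag{1}$$

The number $\delta_k$ combines the two kinds of error in [2]. Put $w_{k,i}=\mu_{k,i}\lambda_{k,i}$, and let $\mathcal W\subset\mathbb R^l$ be the set of all vectors $w_k$ that can arise. In the unconstrained case $y_k=x_k-\sum_iw_{k,i}F_i(x_k)$. For $m\ge2$ define
$$\kappa=\frac ba\cdot\frac{1-(l-1)\Delta}{\Delta},\qquad \rho_m=\frac m{1+(m-1)\kappa},\qquad \beta_m=\frac{\rho_m}{1+\rho_m}.\tag{2}$$
Then $\mathcal W\subset[a\Delta,\kappa a\Delta]^l$. Throughout we assume that $\kappa>1$. This excludes only the case $a=b$, $\Delta=1/l$, in which nothing can vary. Thus $\rho_m<1$ and $\beta_m<1/2$.

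By [12] (Theorem 18.15), the gradient of a differentiable convex function $f$ is $\alpha$-inverse strongly-monotone if and only if it is $\alpha^{-1}$-Lipschitz, and then
$$\frac\alpha2\|\nabla f(z)-\nabla f(x)\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac1{2\alpha}\|z-x\|^2.\tag{3}$$
In particular, if $\Phi$ is convex, $\nabla\Phi$ is $1$-Lipschitz and $y=x-\nabla\Phi(x)$, then
$$\|y-z\|^2\le\|x-z\|^2+2\Phi(z)-2\Phi(y),\quad z\in H.\tag{4}$$

For $s>0$ set $\sigma_s(t)=\int_0^t\min\{1,\max\{0,\xi/s\}\}\,d\xi$. This function is convex and nonnegative. Its derivative is $s^{-1}$-Lipschitz and equals $1$ on $[s,\infty)$, and
$$t-s/2\le\sigma_s(t)\le\max\{t,0\}.\tag{5}$$

## 3. Auxiliary Results

Lemmas 1 and 2 serve the upper bound, and Lemmas 3 and 4 the lower bound.

**Lemma 1.** *Let $m=l$, or let $m=2$ and $a=b$. Put $\rho=\rho_m$ and $p=m\kappa/(\kappa-1)$. Let $\Psi(Z)$ be the $\ell^p$-norm of the $m$ largest of $|Z_1|,\dots,|Z_l|$. Then every $w\in\mathcal W$ has the following property:*

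*(M) for every vector $Z$ with positive coordinates and every $i$, the function $t\mapsto(Z_i+tw_i)\Psi(Z+tw)^{-\rho}$ is nondecreasing on $[0,\infty)$.*

**Proof.** Along the ray, the index set $I$ of the $m$ largest coordinates can be chosen piecewise constant. By logarithmic differentiation and homogeneity, it suffices to show that
$$\rho\sum_{j\in I}\pi_jw_j\le w_i/Z_i\quad\text{when }\sum_{j\in I}Z_j^p=1,\text{ where }\pi_j=Z_j^{p-1}.\tag{6}$$
For $i\in I$, Young's inequality gives $pZ_i\sum_{j\in I}\pi_j\le mZ_i^p+p-1$. Multiplying by $(\kappa-1)/m$ and rearranging, we obtain
$$\rho\Big(\pi_i+\kappa\sum_{j\in I\setminus\{i\}}\pi_j\Big)\le1/Z_i.\tag{7}$$
Since $w_j\le\kappa w_i$, this proves (6) for $i\in I$.

If $i\notin I$, then $m=2$ and $a=b$. We may assume that $I=\{1,2\}$ and $Z_1\ge Z_2\ge Z_i$. We have $\pi_1\ge\pi_2$, $w_1\le\kappa a\Delta$ and $w_1+w_2\le(\kappa+1)a\Delta$. Hence, by (7) for the index $2$,
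$$\rho(\pi_1w_1+\pi_2w_2)\le\rho a\Delta(\kappa\pi_1+\pi_2)\le a\Delta/Z_2\le w_i/Z_i.\qquad\square$$

**Lemma 2.** *Let $g_1,\dots,g_s:H\to[0,\infty)$ be convex and vanish at $u_*$, and let $\theta,\rho\in(0,1]$. Let the vectors $w_k\in[\underline w,\overline w]^s$, where $\underline w>0$, satisfy (M) for a norm $\Psi$ on $\mathbb R^s$. Assume that $\|x_{k+1}-y_k\|\le\delta_k$ and*
$$\|y_k-z\|^2\le\|x_k-z\|^2+2\sum_iw_{k,i}\big(g_i(z)-\theta g_i(y_k)\big)\tag{8}$$
*for all $k\ge0$ and $z\in H$. Put $\beta=\theta\rho/(1+\theta\rho)$. Then for all $n\ge1$,*
$$\max_ig_i(y_{n-1})^{1/2}\le C\Big(\|x_0-u_*\|n^{-\beta}+\sum_{k<n}\delta_k(n-k)^{-\beta}\Big),$$
*where $C$ depends only on $\theta,\rho,\underline w,\overline w$ and $\Psi$.*

**Proof.** We define numbers $v_j$ and vectors $Z_j=\sum_{k=j}^{n-1}v_kw_k$ backwards. Put $v_{n-1}=1$, and let $v_j\in(0,v_{j+1})$ be the unique solution of
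$$v_{j+1}=v_j\min_i\big(1+v_jw_{j,i}/Z_{j+1,i}\big)^\theta.$$
Since $(1+t)^\theta\le1+\theta t$,
$$(v_{j+1}-v_j)Z_{j+1,i}\le\theta v_j^2w_{j,i}\quad\text{for all }i.\tag{9}$$
By (M), $v_{j+1}/v_j\ge(\Psi(Z_j)/\Psi(Z_{j+1}))^{\theta\rho}$. Hence $v_j\Psi(Z_j)^{\theta\rho}\le\Psi(w_{n-1})^{\theta\rho}$. Every coordinate of $Z_j$ is at least $(n-j)v_j\underline w$, and therefore
$$v_j\le C(n-j)^{-\beta}.\tag{10}$$

Following [9], set
$$z_k=v_k^{-1}\Big(v_0u_*+\sum_{j<k}(v_{j+1}-v_j)y_j\Big).$$
Put $A_k=v_k\|x_k-z_k\|$ and $B_k=v_k\|y_k-z_k\|$. Since $v_{k+1}(y_k-z_{k+1})=v_k(y_k-z_k)$, we have $A_{k+1}\le B_k+v_{k+1}\delta_k$. By convexity,
$$v_kg_i(z_k)\le\sum_{j<k}(v_{j+1}-v_j)g_i(y_j).$$
Apply (8) with $z=z_k$, multiply by $v_k^2$, sum, and use (9). For every $q<n$ this gives
$$\sum_{k\le q}(B_k^2-A_k^2)\le-2\theta v_q^2\sum_iw_{q,i}g_i(y_q).$$
Put $E_q=A_0+\sum_{k<q}v_{k+1}\delta_k$. If $B_k\le E_k$ for all $k<q$, then $A_{k+1}^2-B_k^2\le E_{k+1}^2-E_k^2$ for these $k$, and so
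$$B_q^2+2\theta v_q^2\sum_iw_{q,i}g_i(y_q)\le E_q^2.$$
By induction this holds for all $q<n$. It remains to take $q=n-1$ and use (10). $\square$

In the rest of this section $m\ge2$ is fixed, $\rho=\rho_m$ and $\beta=\beta_m$. For $\tau\in(0,1/4)$ we write
$$d=\beta\tau^\beta/2.$$
The next lemma constructs a path that moves by $d$ in a new direction during its last $2\tau$ units of time.

**Lemma 3.** *There is $C_0\ge1$, depending only on $\rho$, such that for all $\tau\in(0,1/4)$ and $\eta\in(0,1)$ there exist*

- *a Euclidean space $E$ with orthonormal vectors $e,e'$,*
- *a number $\bar t\in[3\tau,C_0]$ and a partition of $[0,\bar t]$ into consecutive intervals $I_1,\dots,I_J$,*
- *affine functions $h_j:E\to\mathbb R$ and numbers $\varphi_j\in[0,C_0\tau^{2\beta-1}]$,*

*for which the path defined by $\bar u(0)=0$ and $\bar u'=e-\nabla h_j$ on $I_j$ has the following properties.*

1. *If $t\in I_j$, then $h_j(\bar u(t))\ge\varphi_j-\eta$. Moreover, $h_q(\bar u(t))\le\varphi_j$ for $q\le j$, and $h_q(\bar u(t))\le\varphi_j/\rho$ for all $q$.*
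2. *$h_j(\xi e)\le0$ for all $j$ and all $\xi\le0$.*
3. *$\langle e',\bar u(t)\rangle=0$ for $t\le\bar t-2\tau$, and $\langle e',\bar u(\bar t)\rangle\ge d$.*

**Proof.** *Step 1: a curve.* For $t<0$ define $U(t)\in L^2(0,\infty)$ and an increasing function $\phi$ by
$$U(t)(\omega)=\begin{cases}-\beta\,\omega^{\beta-1/2},&\omega\le|t|,\\ (1-\beta)|t|\,\omega^{\beta-3/2},&\omega>|t|,\end{cases}\qquad\phi(t)=\frac{\beta|t|^{2\beta-1}}{2(1-2\beta)}.$$
For $0<s'\le s$, integration over $(0,s')$, $(s',s)$ and $(s,\infty)$ gives
$$\langle U(-s),U(-s')\rangle=\frac{(1-\beta)s's^{2\beta-1}-\beta(s')^{2\beta}}{2(1-2\beta)}.$$
For $t\ne t'$ put $A(t,t')=\phi(t)+\frac12\partial_t\|U(t)-U(t')\|^2$. Since $1/\rho=(1-\beta)/\beta$, the last formula yields
$$A(t,t')=\begin{cases}\phi(t')/\rho,&t>t',\\ \phi(t)-(\rho^{-1}-1)\phi(t)\big(\beta+(1-\beta)t'/t\big),&t<t'.\end{cases}\tag{11}$$

*Step 2: smoothing.* For $\varepsilon\in(0,\tau)$ set
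$$V(t)=\frac1\varepsilon\int_{t-\varepsilon}^tU,\qquad \tilde h_t(v)=\frac1\varepsilon\int_{t-\varepsilon}^t\phi+\frac{\|U(t)-v\|^2-\|U(t-\varepsilon)-v\|^2}{2\varepsilon}.$$
The function $\tilde h_t$ is affine with gradient $-V'(t)$, and $\tilde h_t(V(t'))$ is the mean of $A$ over the square $[t-\varepsilon,t]\times[t'-\varepsilon,t']$. We claim that, uniformly in $t,t'\in[-1,-\tau]$,
$$\begin{gathered}\tilde h_t(V(t'))\le\phi(t')/\rho,\qquad \tilde h_t(V(t))=\phi(t)+O(\varepsilon),\\ \tilde h_t(V(t'))\le\phi(t')+O(\varepsilon)\quad\text{if }t\le t'.\end{gathered}\tag{12}$$
The first relation is immediate from (11), and so is the third when $t\le t'-\varepsilon$. If $t'-\varepsilon<t\le t'$, then on the square
$$A=\phi(t')\big(1\pm(\rho^{-1}-1)\big)+O(\varepsilon).$$
The plus sign occurs where the first argument exceeds the second. This is at most half of the square, and exactly half if $t=t'$. Thus (12) holds.

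*Step 3: an initial segment.* In $\mathbb R\times L^2(0,\infty)$ put
$$e=(1,0),\quad e'=(0,\tau^{-1/2}\mathbf 1_{[2\tau,3\tau]}),\quad \xi_0=\phi(-1)/\rho,\quad t_0=-1-\xi_0/(1-\rho).$$
For $t\in[t_0,-1)$ define
$$u(t)=(1-\rho)(t-t_0)e,\quad h_t(\xi,v)=\rho\xi,\quad\varphi(t)=h_t(u(t)).$$
For $t\in[-1,-\tau]$ define
$$u(t)=(\xi_0,V(t)-V(-1)),\quad h_t(\xi,v)=\xi-\xi_0+\tilde h_t(v+V(-1)),\quad\varphi(t)=\phi(t).$$
Then $u$ and $\varphi$ are continuous, and $u'=e-\nabla h_t$ for $t\neq-1$.

For $t\ge-1$, (12) gives $h_t(\xi e)\le\xi$ for all real $\xi$. For $t<-1\le t'$ we have $h_t(u(t'))=\phi(-1)\le\varphi(t')$. Hence (12) holds on all of $[t_0,-\tau]$ with $h,u,\varphi$ in place of $\tilde h,V,\phi$, and every $h_t$ has property 2.

The definition of $U$ shows that $\langle e',u(t)\rangle=0$ for $t\le-3\tau$ and that
$$\langle e',u(-\tau)\rangle\ge\tau^{1/2}\beta(3\tau)^{\beta-1/2}\ge d.$$

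*Step 4: discretization.* Partition $[t_0,-\tau]$ into intervals $I_j$, with $-1$ and $-3\tau$ among the endpoints. Let $h_j$ be the mean of $h_t$ over $I_j$, and put $\varphi_j=\sup_{I_j}\varphi+\eta/2$. Then $\bar u$ is the piecewise linear interpolant of $u$, so properties 2 and 3 persist. By uniform continuity on each of the two segments, property 1 holds if first $\varepsilon$ and then the mesh are small enough. Finally, translate time by $-t_0$ and let $E$ be the span of $e$, $e'$ and the vectors $\nabla h_j$. $\square$

Define *test vectors* $w^{(1)},\dots,w^{(m)}\in\mathbb R^m$ by
$$w^{(i)}_i=\rho/m,\qquad w^{(i)}_j=\kappa\rho/m\quad(j\ne i).$$
The coordinates of each test vector sum to $1$, and the mean of the test vectors is $(1/m,\dots,1/m)$. We now reproduce the path of Lemma 3 with only $m$ functions.

**Lemma 4.** *There are $C_1\ge1$ and $c_1\in(0,1]$, depending only on $m$ and $\kappa$, with the following property. For each $\tau\in(0,1/4)$ there exist a Euclidean space $X$, orthonormal $e,e'\in X$, and convex functions $g_1,\dots,g_m\ge0$ on $X$ that have Lipschitz gradients and vanish on $\{\xi e:\xi\le0\}$. For every sufficiently large $M$ there exist an integer $k(M)\in[3\tau M,C_1M]$ and test vectors $w_k$, $k<k(M)$, such that, for any choice of the later test vectors, the sequence*
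$$\zeta_0=0,\qquad\zeta_{k+1}=\zeta_k+M^{-1}\Big(e-\sum_iw_{k,i}\nabla g_i(\zeta_k)\Big)\tag{13}$$
*satisfies*
$$\langle e',\zeta_k\rangle\le d/4\quad\text{for }k\le k(M)-3\tau M,\tag{14}$$
$$\langle e',\zeta_k\rangle\ge3d/4\quad\text{for }k(M)\le k\le k(M)+c_1\tau M.\tag{15}$$

**Proof.** We attach $m$ auxiliary variables to each interval of Lemma 3. On $I_j$ the weights will oscillate too fast for the variables of earlier intervals to respond, but slowly enough for those of $I_j$.

*Step 1: the functions.* Apply Lemma 3 with a small $\eta$, and let $N$ be a large integer. The constants in $O(\cdot)$ below may depend on $\tau$ and $\eta$, but not on $N$. Write the points of $X=E\times\mathbb R^{J\times m}$ as $x=(u,y)$, and put
$$Y_{qi}=N^qy_{qi},\qquad L_j(y)=\sum_{q,i}c_{jq}Y_{qi},\qquad c_{jq}=\begin{cases}1/m,&q<j,\\ \rho/m,&q\ge j.\end{cases}$$
With $\sigma=\sigma_{\eta/J}$, define
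$$g_i(u,y)=\sum_{q=1}^J\sigma(Y_{qi})+\sum_{j=1}^J\sigma\big(h_j(u)-L_j(y)\big).$$
These functions are convex and nonnegative, with bounded Lipschitz gradients. By property 2 they vanish on the required ray.

Divide $I_j$ into $N^{2j-1}$ equal periods, and each period into $m$ equal phases. Put $w(t)=w^{(i)}$ in the $i$th phase, and $\Phi_t=\sum_iw_i(t)g_i$. Let $x(t)=(u(t),y(t))$ solve
$$x'=e-\nabla\Phi_t(x),\qquad x(0)=0.\tag{16}$$

*Step 2: a priori bounds.* Since $0$ minimizes $\Phi_t$, we have $\|x(t)\|\le t$. Hence $h_j(u(t))\le\Lambda$ for all $j$ and $t$, with $\Lambda>0$ independent of $N$. Moreover,
$$Y_{qi}'=N^{2q}\Big(-w_i\sigma'(Y_{qi})+\sum_jc_{jq}\sigma'\big(h_j(u)-L_j(y)\big)\Big).$$
The right side is nonnegative when $Y_{qi}\le0$, so all $Y_{qi}$ stay nonnegative. It is then nonpositive when $Y_{qi}\ge m\Lambda/\rho$, because in that case every $L_j(y)\ge\Lambda$. Thus
$$0\le Y_{qi}\le m\Lambda/\rho,\qquad Y_{qi}'=O(N^{2q}).\tag{17}$$

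*Step 3: comparison with $\bar u$.* Let $t$ lie in an $i$th phase of $I_j$. Define $\bar y(t)$ by $\bar y_{ji}=N^{-j}m\varphi_j/\rho$, with all other coordinates zero, and put $\bar x=(\bar u,\bar y)$. Then $L_q(\bar y)$ equals $\varphi_j$ for $q\le j$ and $\varphi_j/\rho$ for $q>j$. By property 1, the second sum in the definition of $g_1,\dots,g_m$ vanishes at $\bar x$. Hence
$$\Phi_t(\bar x)\le\varphi_j\le h_j(\bar u)+\eta.$$
At $x(t)$ we keep only the $j$th term of that sum. By (5), (17) and the fact that all weights are at least $\rho/m$,
$$\Phi_t(x)\ge h_j(u)-\eta+\Omega(t),\qquad \Omega(t)=\sum_{q<j}\sum_{i=1}^m\big(w_i(t)-1/m\big)Y_{qi}(t).$$
Convexity gives $\langle x'-e,x-\bar x\rangle\le\Phi_t(\bar x)-\Phi_t(x)$. Since $\bar u'=e-\nabla h_j$, we conclude that
$$\frac12\frac{\mathrm d}{\mathrm dt}\big(\|u-\bar u\|^2+\|y\|^2\big)\le2\eta-\Omega(t)+\langle y',\bar y\rangle.\tag{18}$$

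Over a period in $I_j$, each $w_i-1/m$ has mean zero, while by (17) each $Y_{qi}$ with $q<j$ varies by $O(1/N)$. An incomplete period has length $O(1/N)$. Hence $\int_0^t\Omega=O(1/N)$.

In a phase of $I_j$ the vector $\bar y$ is constant. By (17), the integral of $\langle y',\bar y\rangle$ over any subinterval of that phase is $O(N^{-2j})$. There are $mN^{2j-1}$ phases in $I_j$. Integrating (18), we therefore obtain
$$\|x(t)-(\bar u(t),0)\|^2\le4C_0\eta+O(1/N),\quad 0\le t\le\bar t.$$
Put $z=\bar x(\bar t)$ and note that $\bar y(\bar t)=O(1/N)$. Choose $\eta$ small and then $N$ large. By property 3,
$$\langle e',x(t)\rangle\le d/8\ \ (t\le\bar t-2\tau),\qquad\|x(\bar t)-z\|\le d/16,\qquad\langle e',z\rangle\ge d.$$
Also, $g_i(z)\le C_2\tau^{2\beta-1}$ for all $i$, where $C_2=mC_0/\rho$.

*Step 4: discrete time.* Put $k(M)=\lceil\bar tM\rceil$, $C_1=2C_0$ and $w_k=w(k/M)$ for $k<k(M)$. Then (13) is Euler's method for (16). It converges uniformly as $M\to\infty$, because the vector field is bounded, is Lipschitz in $x$, and is a step function of $t$. For large $M$ we obtain (14) and $\|\zeta_{k(M)}-z\|\le d/8$.

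For the later steps, apply (4) to $M^{-1}\sum_iw_{k,i}g_i$. Induction on $j$ gives
$$\|\zeta_{k(M)+j}-z\|\le\big((d/8)^2+2C_2\tau^{2\beta-1}j/M\big)^{1/2}+j/M.$$
For $j\le c_1\tau M$ the right side is at most $d/8+(\sqrt{2C_2c_1}+c_1)\tau^\beta$. This is at most $d/4$ for a suitable $c_1$ independent of $\tau$, and (15) follows. $\square$

## 4. An Upper Bound for Every Inexact Iterate

The following theorem bounds the residual of each iterate, whether or not the errors are summable.

**Theorem 1.** *There are $\beta\in(0,1/2]$ and $C>0$, depending only on $l,\Delta,a,b,\alpha$, such that for every potential family, every $u_*\in S$, every sequence satisfying (1) and every $n\ge1$,*
$$r(x_n)\le C\Big(\|x_0-u_*\|\,n^{-\beta}+\sum_{k=0}^{n-1}\delta_k(n-k)^{-\beta}\Big).\tag{19}$$
*For unconstrained potential families with $b\le\alpha$ one can take $\beta=\beta_l$. If in addition $a=b$, one can take $\beta=\beta_2$.*

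**Proof.** Since $r(x_n)\le r(y_{n-1})+2\delta_{n-1}/a$, it suffices to estimate $r(y_{n-1})$. Normalize the potentials so that $f_i(u_*)=0$. Then $f_i\ge0$ on $K_i$.

First let the family be unconstrained and $b\le\alpha$. The gradient of $\sum_iw_{k,i}f_i$ is $1$-Lipschitz, so (4) gives (8) with $g_i=f_i$ and $\theta=1$. By (3), $\|F_i\|^2\le2f_i/\alpha$. Lemmas 1 and 2 now yield both explicit exponents.

In the general case we verify (8) for one auxiliary function. Below, $c$ and $C$ denote positive constants that depend only on the parameters and may change from line to line. Fix $i$ and omit it from the notation. For $x\in H$, $\xi\in K$ and $\lambda\in[a,b]$ put
$$x^+=T_\lambda(x),\qquad G=x-x^+,\qquad D=\|x^+-\xi\|^2-\|x-\xi\|^2.$$
The variational characterization of $P_K$ gives
$$D\le2\lambda\langle F(x),\xi-x^+\rangle-\|G\|^2.\tag{20}$$
By (3), $\langle F(x),\xi-x^+\rangle\le f(\xi)-f(x^+)+\|G\|^2/(2\alpha)$. Hence
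$$D\le2bf(\xi)-2af(x^+)+\|G\|^2.\tag{21}$$

Next put $p=F(x)-F(u_*)$ and $p'=F(\xi)-F(u_*)$. Add the left inequalities in (3) for the pairs $(x,\xi)$ and $(u_*,x)$, and use $\langle F(u_*),x^+-u_*\rangle\ge0$. This gives
$$\begin{aligned}\langle F(x),\xi-x^+\rangle&\le f(\xi)+\langle p,G\rangle-\alpha\|p-p'/2\|^2\\&\le f(\xi)+\tfrac12\langle p',G\rangle+\|G\|^2/(4\alpha).\end{aligned}$$
By (3) we also have $\|p'\|^2\le2f(\xi)/\alpha$. Since $b<2\alpha$, (20) implies that $D\le Cf(\xi)-c\|G\|^2$. A convex combination of this inequality and (21), with a small weight on (21), gives
$$D\le Cf(\xi)-c\big(\|G\|^2+f(x^+)\big).$$
For $z\in H$ we have $\|x^+-z\|^2-\|x-z\|^2=D+2\langle G,z-\xi\rangle$. Therefore
$$\|x^+-z\|^2\le\|x-z\|^2+C\mathcal E(z)-c\big(\|G\|^2+f(x^+)\big),\tag{22}$$
where
$$\mathcal E(z)=\inf_{\xi\in K}\{f(\xi)+\|z-\xi\|^2\}.$$
This function is convex and nonnegative, and it vanishes at $u_*$.

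Restore the indices and put $g=\sum_i\mathcal E_i$. Taking $z=x$ and $\lambda=a$ in (22), we get $r^2\le Cg$. Now take $x=x_k$ and $\lambda=\lambda_{k,i}$, and note that
$$\mathcal E_i(y_k)\le f_i(x_i^+)+\|y_k-x_i^+\|^2\le f_i(x_i^+)+4\max_j\|G_j\|^2.$$
Averaging (22) with the weights $\mu_{k,i}\ge\Delta$, we obtain
$$\|y_k-z\|^2\le\|x_k-z\|^2+Cg(z)-cg(y_k).$$
Lemma 2, with $s=1$, $\rho=1$ and $\Psi=|\cdot|$, completes the proof. $\square$

## 5. Sharpness of the Exponent

We now show that exceptional iterates can occur very late, and that under persistent errors they can recur forever.

**Theorem 2.** *Let $m=2$, or let $m=l$ and $\Delta=1/l$. For each $\gamma>\beta_m$ there is $c>0$ such that, for all sufficiently large $n$, each of the following assertions holds for some unconstrained potential family with $0\in S$ in a space of dimension $O(\log n)$.*

1. *There are exact iterates in the closed unit ball with $r(x_n)\ge cn^{-\gamma}$.*
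2. *There are iterates in the closed unit ball with errors $\delta_k\le1/n$ such that $r(x_k)\ge cn^{-\gamma}$ for infinitely many $k$. These indices can be made to include any one prescribed $k\ge n$.*

**Proof.** We connect copies of the system of Lemma 4 in a chain. Each copy, at the end of its run, drives the next one with a larger constant force for a shorter time.

*Step 1: parameters.* We may assume that $\gamma<1$. Put $W=a\Delta(1+(m-1)\kappa)$. Each vector $Ww^{(i)}$ forms the first $m$ coordinates of an element of $\mathcal W$. Indeed, give the index $i$ the weight $\Delta$ and the step $a$. Give the other indices up to $m$ the weight $1-(l-1)\Delta$ and the step $b$, and the remaining indices the weight $\Delta$. We will take $F_i=W^{-1}\nabla f_i$ for $i\le m$ and $F_i=0$ for $i>m$. Thus we may work with test vectors, provided that each $\nabla f_i$ is $(W/\alpha)$-Lipschitz.

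Set
$$\nu=\frac{c_1\tau}{2C_1},\qquad\Gamma=\frac d{32\tau}=\frac{\beta_m\tau^{\beta_m-1}}{64}.$$
Since $\gamma>\beta_m$, we can fix $\tau$ so small that $\Gamma\ge\nu^{\gamma-1}$. Apply Lemma 4 with this $\tau$, and put
$$M_j=\frac{\nu^jn}{2C_1},\qquad G_j=\Gamma^j,\qquad R_j=G_jM_j.$$
Let $q$ be the largest index with $M_q\ge M_*$, where $M_*$ is a large constant independent of $n$. For large $n$ we have $1\le q=O(\log n)$. Since $M_q<M_*/\nu$,
$$G_q\ge(M_0/M_q)^{1-\gamma}\ge cn^{1-\gamma}.\tag{23}$$
Put $n_j=n-\sum_{i=j}^{q-1}k(M_i)$ for $0\le j\le q$. Since $\nu\le1/2$,
$$n_0\ge0,\qquad n-n_{j+1}\le c_1\tau M_j\quad(j<q).\tag{24}$$
At the times $n_j\le k<n_{j+1}$ use the test vectors of Lemma 4 for $M=M_j$. Before $n_0$ use any test vectors.

*Step 2: the chain.* For $x=(x^0,\dots,x^q)\in X^{q+1}$ set
$$f_i(x)=\sum_{j<q}\left[G_jR_j\,g_i\Big(\frac{x^j-\xi_je}{R_j}\Big)+G_{j+1}\,\sigma_{dR_j/4}\Big(\langle e',x^j\rangle-\langle e,x^{j+1}\rangle-\frac{dR_j}4\Big)\right],\tag{25}$$
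where the shifts $\xi_j\ge0$ are chosen below. Each term is convex and nonnegative and vanishes at $0$. The gradients of the $j$th pair of terms have Lipschitz constants $O(1/M_j)$, whatever the shifts. We take $M_*$ so large that Lemma 4 applies for all $M\ge M_*$ and that these constants sum to at most $\min\{1,W/(2\alpha)\}$.

Let $\mathbf e=(e,0,\dots,0)$ and consider the iteration
$$x_0=0,\qquad x_{k+1}=x_k+\mathbf e-\sum_iw_{k,i}\nabla f_i(x_k).\tag{26}$$
The gradient step is nonexpansive and fixes $0$, so $\|x_k\|\le k$. Put $\theta_k^0=1$, and let $\theta_k^{j+1}\in[0,1]$ be the value of $\sigma'_{dR_j/4}$ in the $j$th summand of (25) at $x_k$. Then for $j<q$,
$$x_{k+1}^j=x_k^j+\theta_k^jG_je-G_j\sum_iw_{k,i}\nabla g_i\Big(\frac{x_k^j-\xi_je}{R_j}\Big)-\theta_k^{j+1}G_{j+1}e',\tag{27}$$
and $x_{k+1}^q=x_k^q+\theta_k^qG_qe$.

To choose the shifts, run this recursion with the $\nabla g_i$ terms of level $j$ omitted for $k<n_j$, and set $\xi_j=\langle e,x_{n_j}^j\rangle$. Induction on $k$ shows that for $k\le n_j$:

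- $x_k^j$ is a nonnegative, nondecreasing multiple of $e$;
- $x_k^{j'}=0$ and $\theta_k^{j'}=0$ for all $j'>j$.

Hence $x_k^j-\xi_je$ lies on the ray where the functions $g_i$, and therefore their gradients, vanish. The omitted terms are zero, so this run is exactly (26).

*Step 3: each level drives the next.* We claim that
$$\theta_k^j=1\quad\text{for }n_j\le k\le n.\tag{28}$$
This is true for $j=0$. Assume it for some $j<q$. By (27), the sequence
$$\tilde\zeta_k=(x^j_{n_j+k}-\xi_je)/R_j$$
satisfies (13) with $M=M_j$, apart from the extra term $-\theta^{j+1}_{n_j+k}\Gamma M_j^{-1}e'$. By (14) and induction on $k$, we have $\tilde\zeta_k=\zeta_k$ and $\theta^{j+1}_{n_j+k}=0$ for $k\le k(M_j)-3\tau M_j$. In view of (24), $\theta_k^{j+1}\ne0$ for at most $4\tau M_j$ indices $k<n$. Since gradient steps are nonexpansive,
$$\|\tilde\zeta_k-\zeta_k\|\le4\tau\Gamma=d/8,\quad k\le n-n_j.$$
The tail $(x^{j+1},\dots,x^q)$ evolves by a nonexpansive gradient step that fixes $0$, plus a force of norm $\theta_k^{j+1}G_{j+1}$. Hence
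$$\|x_k^{j+1}\|\le4\tau M_jG_{j+1}=dR_j/8,\quad k\le n.$$
By (15) and (24), for $n_{j+1}\le k\le n$ the argument of $\sigma_{dR_j/4}$ in (25) is at least
$$R_j\,(3d/4-d/8-d/8-d/4)=dR_j/4.$$
This proves (28). In particular, the last component of $\nabla f_i(x_n)$ is $-G_qe$.

*Step 4: scaling.* Replacing $f_i$ by $t^2f_i(\cdot/t)$ preserves the Lipschitz constants of the gradients. It multiplies iterates, errors and residuals by $t$.

For assertion 2, regard $\mathbf e$ in (26) as an error and take $t=1/n$. By (23), $r(x_n)\ge cn^{-\gamma}$. Afterwards, use the errors to move each $y_k$ toward $0$ by the distance $\min\{1/n,\|y_k\|\}$. Since $\|y_k\|\le\|x_k\|$, the sequence reaches $0$ within $n$ steps, and the run can be repeated. It can also be delayed by waiting at $0$.

For assertion 1, add a real variable $\xi$, and add $\sigma_s(\xi-\langle\mathbf e,x\rangle)$ to $f_1,\dots,f_m$, where $s=4\alpha/W$. The gradients are still $(W/\alpha)$-Lipschitz, and the origin is still a common minimizer. Start from $(x,\xi)=(0,2n+s)$. By induction, for $k\le n$ the $k$th exact iterate is $(x_k,2n+s-k)$ with $x_k$ given by (26), because the argument of $\sigma_s$ is at least $2n+s-2k\ge s$. The component $-G_qe$ of the gradient is unchanged. It remains to take $t=(2n+s)^{-1}$ and to note that the norms of exact iterates do not increase. $\square$

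Let $\mathcal R(n,\delta)$ be the supremum of $r(x_n)$ over all Hilbert spaces, all unconstrained potential families with $0\in S$, and all sequences satisfying (1) with $\delta_k\le\delta$ and $\|x_k\|\le1$ for all $k$.

**Corollary 1.** *Let $b\le\alpha$ and $\kappa>1$. In each of the following cases, $\mathcal R(n,\delta)=(n^{-1}+\delta)^{\beta+o(1)}$ as $n^{-1}+\delta\to0$.*

| Case | Exponent $\beta$ |
|---|---|
| Fixed step size, $a=b$ | $\dfrac{2\Delta}{1-(l-4)\Delta}$ |
| Equal weights, $\Delta=1/l$ | $\dfrac{la}{(l+1)a+(l-1)b}$ |
| Two mappings, $l=2$ | $\dfrac{2a\Delta}{3a\Delta+b(1-\Delta)}$ |

**Proof.** By (2), the listed numbers are $\beta_2$, $\beta_l$ and $\beta_2=\beta_l$, respectively. Apply (19) to the last $\min\{n,\lfloor1/\delta\rfloor\}$ steps, or to all $n$ steps if $\delta=0$. This gives $\mathcal R(n,\delta)\le C(n^{-1}+\delta)^\beta$. For the lower bound, use assertion 1 of Theorem 2 if $\delta\le1/n$. Otherwise use assertion 2 with $\lceil1/\delta\rceil$ in place of $n$. $\square$

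If $b\le\alpha$, $l\ge3$ and both the weights and the step sizes vary, the same argument places the optimal exponent in $[\beta_l,\beta_2]$, and $\beta_2<2\beta_l$. We have not determined it exactly in that case. Nor have we determined the optimal exponent for constrained families or for $b>\alpha$, where Theorem 1 shows that it is positive.

## 6. An Example

We show that, whenever $\kappa>1$, there is no uniform rate without the assumption of potentiality, even for one fixed unconstrained linear family. The idea of carrying a vector along an orthonormal sequence with little loss of norm is used for products of projections in [13].

Let $H=\ell^2$ with basis $e_0,e_1,\dots$. Let $N$ be a large integer and put $\omega_j=\pi/(2^{j+1}N)$. Define $J_j$ by $J_je_{j+1}=e_j$, $J_je_j=-e_{j+1}$, and $J_j=0$ on the other basis vectors. Set
$$A_1=\sum_{j\text{ odd}}\omega_jJ_j,\qquad A_2=\sum_{j\text{ even}}\omega_jJ_j.$$
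Since $\kappa>1$, the equations
$$a\Delta(B_1+\kappa B_2)=-A_1,\qquad a\Delta(\kappa B_1+B_2)=-A_2$$
determine skew-adjoint operators $B_1,B_2$. Put $D=4\alpha(B_1^*B_1+B_2^*B_2)$. Let $F_i=B_i+D$ for $i=1,2$, and $F_i=0$ for $i>2$. Since $\|D\|=O(N^{-2})$, for large $N$ and $i=1,2$ we have
$$\|F_ix\|^2\le\big((2\alpha)^{-1}+2\|D\|\big)\langle Dx,x\rangle\le\alpha^{-1}\langle F_ix,x\rangle.$$
Thus the mappings are $\alpha$-inverse strongly-monotone, and $0\in S$.

Both operators $Q_i=I+A_i-a\Delta(1+\kappa)D$, $i=1,2$, are exact Cimmino steps, so they are nonexpansive. Let $z$ be a unit vector in the span of $e_j$ and $e_{j+1}$. The matrices of $B_1$ and $B_2$ are tridiagonal, with entries $O(\omega_j)$ near position $j$. Hence, if $i$ has the parity of $j$,
$$\|Q_iz-\exp(\omega_jJ_j)z\|\le C\omega_j^2,$$
where $C$ is independent of $j$ and $N$.

Start from $x_0=e_{q+1}$. For $j=q,q-1,\dots,0$ in turn, apply the operator $Q_i$ with the parity of $j$ exactly $2^jN$ times. The corresponding rotations carry $e_{j+1}$ to $e_j$. After $n=(2^{q+1}-1)N$ steps,
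$$\|x_n-e_0\|\le C\sum_j2^jN\omega_j^2=O(1/N).$$
Since $\|A_2e_0\|=\|A_2\|=\omega_0$, for one sufficiently large $N$ and all $q$ we obtain
$$b\,r(x_n)\ge\|x_n-Q_2x_n\|\ge\omega_0/2.$$
Thus, for any fixed $\epsilon<\omega_0/(2b)$, exact runs starting at unit vectors have exceptional iterates of arbitrarily large index.
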